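# The Optimal Label Complexity of Active Linear Prediction from Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holding a log of selectively labeled examples should need fewer new labels than one starting from nothing. Existing work bounds the number it needs from above, using clipped importance weights. It does not show how many are necessary for a given population and logging policy.

We determine this number for agnostic linear prediction. For every feature distribution, logging policy and log size, the label complexity of $(1+\epsilon)$-approximate least squares in $d$ dimensions is the value of one convex program, up to a constant rescaling of $\epsilon$ and an additive $de^{-6/\epsilon}$. There is no logarithmic factor and no overlap assumption, and the lower bound covers all adaptive learners. We also obtain constant-factor characterizations for Lipschitz convex losses, and for moment estimation under any convex constraint on the noise. The optimal learner clips directions of feature space rather than examples. On some instances it needs $O(\log d)$ labels, while least squares with any nonnegative example weights needs $\Omega(d/\log d)$.

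## 1 Introduction

Observational data record outcomes only for the individuals that some policy selected. A hospital, for instance, knows how its treated patients responded, but wants a predictor for all patients. It can fill the gap by running new experiments. Experiments are expensive, so the basic question is how many are still needed once the records have been fully used.

Yan, Chaudhuri and Javidi [1, 2] formalized this question as active learning from observational data. The algorithm of [1] clips large importance weights, penalizes the second moment of the weighted loss, and queries where the log is thin. Each component improves an upper bound. This leaves open what the right answer is, and whether reweighting examples can attain it.

There are two obstacles. First, clipping and querying are competing remedies for the same poorly covered region, so they must be optimized together. Second, the usual lower bounds for a fixed population lose a factor of the model dimension. With free data this loss is serious, because multiplying the log size by the dimension can make every query unnecessary.

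We overcome both for linear predictors, which are the models trained in the experiments of [1]. Let $\phi$ be the whitened feature map, $Q_0$ the logging policy and $m$ the log size. Define

$$
\Lambda(\epsilon)=\min_{\psi:\mathcal X\to\mathbb R^d}\ \mathbb E\Big(\frac{\|\psi(X)\|^2}{\epsilon}-mQ_0(X)\Big)_+
\quad\text{subject to}\quad
\mathbb E\big[(\phi-\psi)(\phi-\psi)^\top\big]\preceq\epsilon I. \tag{1}
$$

Our main result is that the optimal number $q^\star(\epsilon)$ of queries for $(1+\epsilon)$-approximate least squares satisfies

$$
\Lambda(3\epsilon)\ \le\ q^\star(\epsilon)\ \le\ \Lambda(\epsilon/400)+de^{-6/\epsilon}.
$$

In words, the learner may discard any part of the features that is small in operator norm. What remains creates a demand for labels at each point, and the learner pays only for the demand that the log does not meet.

The proof has three components. The first is an importance sampling estimator with vector-valued weights. The second converts the dual solution of its design problem into a prior that is hard for every adaptive learner, losing only a factor $e$. The third turns the estimator into a regression algorithm without matrix concentration, which fails for these weights. We also prove that weighted least squares cannot attain (1), however its weights and queries are chosen.

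## 2 Related Work

Our data model is that of [1, 2], whose methods build on counterfactual risk minimization [3] and multiple importance sampling [4]. Those papers give upper bounds for the 0-1 loss and general classes. We treat linear classes and obtain matching bounds. Gao et al. [5] study experiments guided by observational data and prove a lower bound on a constructed family of instances. Ours applies to each population and policy.

Without a log, Chen and Price [6] showed that agnostic least squares needs $\Theta(d/\epsilon)$ labels. Gajjar et al. [7] study regularized and constrained regression, with lower bounds on constructed designs. Guarantees that compete with the best learner on an arbitrary instance [8, 9] lose the logarithm of the class size, which here is of order at least $d$. For non-Euclidean decision sets, adaptivity can save a polynomial factor [10]. Under covariate shift, [11] gives optimal rates for well-specified kernel regression over families of shifts.

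For a scalar functional, linear estimators are near-minimax in Gaussian models [12], and sharp off-policy results are known [13, 14]. For vectors, Juditsky and Nemirovski [15] derive a Gaussian prior from a semidefinite dual. They prove that linear estimators are optimal up to a logarithmic factor under fixed Gaussian observations. Chen, Valiant and Valiant [16] use a semidefinite relaxation to compete with the best semilinear estimator on randomly collected data. We borrow these duality ideas and combine them with the van Trees inequality [17]. We also use median-of-means [18], and refinement with fresh samples in the spirit of [19].

## 3 Problem Setup

Let $\phi:\mathcal X\to\mathbb R^d$ be a nonzero feature map, and let $D$ be a distribution on $\mathcal X\times\mathbb R$ with marginal $P$. For simplicity $\mathcal X$ is finite and $P>0$. No statistical bound depends on $|\mathcal X|$. The learner knows $P$, except in Theorem 6. We never assume that $\mathbb E[Y\mid X]$ is linear.

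As in [1], the log consists of $m$ independent draws from $D$. Each label is revealed with a known probability $Q_0(X)$, which may be zero. A stream supplies $n\le\infty$ further draws with hidden labels. A *learner with budget $q$* may inspect all instances and query stream labels adaptively, in any order. Under every label distribution considered, it makes at most $q$ queries in expectation.

We study three tasks.

- **Moment estimation.** Estimate $b=\mathbb E[Y\phi(X)]$ in Euclidean norm.
- **Least squares.** Minimize $l(\beta)=\mathbb E(Y-\beta^\top\phi)^2+\beta^\top\Gamma\beta$, where $\Gamma\succeq0$ is a given penalty, possibly zero. Write $C=\mathbb E\phi\phi^\top$ and choose coordinates with $C+\Gamma=I$. Then $l(\beta)=\nu+\|\beta-b\|^2$, where $\nu=\min l$.
- **Lipschitz losses.** Minimize $l(\beta)=\mathbb E\,\ell(\beta^\top\phi,Y)$ over $\|\beta\|\le1$, where $\ell$ is convex and 1-Lipschitz in its first argument. Here $\phi$ is not normalized, so any ellipsoidal constraint is covered.

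The *label complexity* $q^\star(\epsilon)$ is the infimum of the budgets with which, for $n=\infty$, some learner guarantees $\mathbb E\,l(\hat\beta)\le(1+\epsilon)\nu$ in least squares whenever $\mathbb EY^2<\infty$.

**Notation.** A learner has *label density* $\lambda$ if it sees $P(x)\lambda(x)$ labels at $x$ in expectation. With budget $q$, this density lies in the compact convex set

$$
\mathcal L_q=\{mQ_0+\rho:\ 0\le\rho\le n,\ \mathbb E\rho(X)\le q\}.
$$

Every member is realized by querying each stream example with probability $\rho(X)/n$. If $n=\infty$, we do this on a finite prefix of length at least $\max\rho$. We set $0/0=0$. All proofs are in the appendix.

## 4 Vector-Valued Importance Sampling for Observational Data

### 4.1 An Optimal Estimator

A *noise model* is a compact convex set $\mathcal S$ of functions $s:\mathcal X\to[0,\infty)$ that contains a strictly positive function. We say $D$ obeys $\mathcal S$ if $\mathbb E[Y^2\mid X]\le s(X)$ for some $s\in\mathcal S$. Examples are:

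- $\mathcal S_\infty=\{1\}$, which covers binary labels;
- $\mathcal S_2=\{s:\mathbb Es\le1\}$;
- $\{s:\mathbb E[s/Q_0]\le1\}$ for $Q_0>0$, a weighted second moment like that of [1].

Since $P$ is known, $Y$ may also stand for the residual of any fixed predictor.

Take $\lambda\in\mathcal L_q$ and a map $\psi:\mathcal X\to\mathbb R^d$ that vanishes wherever $\lambda$ does. Our estimator is

$$
\hat b=\sum_{i\text{ labeled}}Y_i\,\frac{\psi(X_i)}{\lambda(X_i)}. \tag{2}
$$

Multiple importance sampling takes $\psi=\phi$. Clipping takes $\psi=\phi\,\mathbf 1\{\lambda\ge\tau\}$. We let $\psi(x)$ point in a different direction from $\phi(x)$.

Let $\Sigma$ range over the positive semidefinite kernels on $\mathcal X$ whose diagonal belongs to $\mathcal S$. With $X,X'$ independent, define

$$
F(\psi,\lambda;\Sigma)=\mathbb E\big[\Sigma(X,X')\langle(\phi-\psi)(X),(\phi-\psi)(X')\rangle\big]+\mathbb E\Big[\Sigma(X,X)\frac{\|\psi(X)\|^2}{\lambda(X)}\Big],
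$$

$$
V=\min_{\lambda\in\mathcal L_q,\ \psi}\ \max_\Sigma\ F(\psi,\lambda;\Sigma). \tag{3}
$$

The two terms bound the squared bias and the variance of (2). The program is convex.

**Theorem 1.** *For every $P,\phi,Q_0,m,n,q$ and every noise model,*

$$
\frac Ve\ \le\ \inf_{\text{learners with budget }q}\ \ \sup_{D\text{ obeying }\mathcal S}\ \mathbb E\|\hat b-b\|^2\ \le\ V.
$$

*The upper bound is attained by (2) with a query policy fixed in advance.*

Both sides use exactly the same resources. Adaptive queries and nonlinear estimation together gain at most a factor $e$. The case $q=0$ characterizes passive estimation from the log.

At high confidence one more quantity appears:

$$
W_\delta=\inf_{\lambda\in\mathcal L_q}\max\Big\{\|\mathbb E[\sqrt s\,t\,\phi]\|^2:\ s\in\mathcal S,\ t:\mathcal X\to[-1,1],\ \mathbb E[\lambda t^2]\le\ln\tfrac1\delta\Big\}.
$$

**Theorem 2.** *Let $\delta\le1/100$. The smallest squared error that a learner with budget $q$ can guarantee with probability $1-\delta$, for all $D$ obeying $\mathcal S$, is $\Theta(V+W_\delta)$. The constants are absolute.*

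### 4.2 Clipping Directions

For $\mathcal S_2$ and $n=\infty$, programs (1) and (3) are equivalent up to a factor 2 in accuracy (Lemma 8). The solution of (1) has a simple form. There are a matrix $M\succeq0$ and numbers $c(x)\in[0,1]$ such that $\psi$ and the query density $\rho$ satisfy

$$
(M+c(x)I)\psi(x)=M\phi(x),\qquad
\rho(x)=\Big(\frac{\|(M+I)^{-1}M\phi(x)\|^2}{\epsilon}-mQ_0(x)\Big)_+. \tag{4}
$$

The matrix $M$ takes the place of the clipping threshold. At a poorly covered point, it keeps some directions of $\phi(x)$ and suppresses others.

Scalar weights cannot imitate this. Call $\beta$ a *weighted least squares solution* on a labeled sample if it is the unique minimizer of $\sum_iw_i(Y_i-\beta^\top\phi(X_i))^2$ for some $w_i\ge0$.

**Theorem 3.** *There is an absolute $c>0$ with the following property. For all $d\ge2$ and $\epsilon\le1$, there are $D,\phi,Q_0$, with $\Gamma=0$, such that for all $m\ge400d/\epsilon$ and $1\le n<\infty$:*

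1. *$\Lambda(\epsilon/400)\le400/\epsilon$.*
2. *With probability at least $0.99$, every weighted least squares solution on the labeled log and any $cd\min\{\epsilon,1/\ln(2n)\}$ or fewer stream examples has loss above $1.01\nu$.*

The weights and the chosen examples may depend on all labels. A stationary point of a smooth increasing function of the individual losses satisfies weighted normal equations. Theorem 3 therefore also covers second-moment regularization with any clipping threshold, provided the retained features span $\mathbb R^d$.

## 5 Active Learning with Observational Data

Theorem 1 gives an error proportional to $\mathbb EY^2$. Least squares asks for an error proportional to $\nu$, which can be arbitrarily smaller. Three techniques close this gap.

#### Key Technique 1: Merging the Log and the Stream

We arrange the labeled examples in $T$ *slots*, some of them empty. The slots can be treated as independent, each holding a labeled example at $x$ with probability $P(x)\lambda(x)/(4T)$ (Lemma 9). For a block $B$ of $T/k$ slots and a function $r(x,y)$, put

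$$
\hat E_B[r]=4k\sum_{i\in B}r(X_i,Y_i)\frac{\psi(X_i)}{\lambda(X_i)}.
$$

This has mean $\mathbb E[r\psi]$ and total variance at most $4k\,\mathbb E[r^2\|\psi\|^2/\lambda]$.

#### Key Technique 2: The Fixed Point of a Pass

For every $\beta$ we have $b=C\beta+\mathbb E[(Y-\beta^\top\phi)\phi]$. Estimating the last term on a block gives a random affine update of $\beta$. Its linear part can have a very large operator norm, because $\|\phi\|$ can far exceed $\|\psi\|$. It does, however, shrink each fixed vector in mean square. A composition of independent updates therefore has a small Frobenius norm. We solve for its fixed point, whose error does not depend on $\|b\|$.

#### Key Technique 3: Querying the Missed Directions

The sample may miss a few directions by chance. These appear as small singular values of the fixed-point equation. We leave them undetermined and repeat the procedure on them with fresh queries.

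### 5.1 Algorithm

**Algorithm 1.** Input: accuracy $\epsilon$ and the log.

1. Set $\eta_0=\epsilon/400$ and $A_0=\mathbb R^d$. Let $\psi_0$ solve (1) at level $\eta_0$, and set $\lambda_0=\max\{mQ_0,\|\psi_0\|^2/\eta_0\}$.
2. For $j=0,1,\dots$, until the affine space $A_j$ is a point:
   - (a) If $j\ge1$, let $\Pi_j$ project onto the directions of $A_j$. Set $\eta_j=2^{-j}\eta_0$, $\psi_j=\Pi_j\phi$ and $\lambda_j=\|\psi_j\|^2/\eta_j$.
   - (b) Fill slots at density $\lambda_j$ from fresh stream examples, using the log only when $j=0$.
   - (c) Cut the first half of the slots into $\lfloor1/(30\eta_j)\rfloor$ equal blocks. The second half is the last block.
   - (d) Using $(\psi_j,\lambda_j)$, let $\mathcal A$ be the composition, in block order, of the maps
   $$\mathcal A_B(\beta)=\operatorname{proj}_{A_j}\big(C\beta+\hat E_B[y-\beta^\top\phi(x)]\big).$$
   - (e) Let $G$ be the linear part of $\mathcal A$ on $A_j$, and take a singular value decomposition $I-G=\sum_i\sigma_iu_iv_i^\top$. Set
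   $$A_{j+1}=\{\beta\in A_j:\ \langle u_i,\beta-\mathcal A(\beta)\rangle=0\text{ whenever }\sigma_i\ge1/2\}.$$
3. Output the remaining point.

The matrix $G$ depends only on which instances are labeled. Hence no query depends on the value of a label.

### 5.2 Analysis

**Theorem 4.** *For every $P,\phi,\Gamma,Q_0,m$ and $\epsilon\in(0,1]$,*

$$
\Lambda(3\epsilon)\ \le\ q^\star(\epsilon)\ \le\ \Lambda(\epsilon/400)+de^{-6/\epsilon}.
$$

*Algorithm 1 attains the upper bound.*

The additive term is at most one query once $\epsilon\le6/\ln d$. Example 13 shows that a term of this form is necessary.

For Lipschitz losses we use the same kind of weights in stochastic gradient descent.

**Theorem 5.** *Let $V$ be the value of (3) for $\mathcal S_\infty$. For every convex 1-Lipschitz loss, a learner with budget $q$ achieves expected excess loss at most $6\sqrt V$. For the absolute loss, every learner with budget $q$ has expected excess loss at least $\sqrt V/10$ on some $D$. If $\|\phi\|\le1$, the same lower bound holds for the hinge loss with labels $\pm1$.*

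The next result removes the assumption that $P$ is known, and with it any dependence of the running time on $|\mathcal X|$.

**Theorem 6.** *Let $\Gamma=0$ and $\epsilon\le1/\ln(ed)$. Suppose $P$ is unknown, but a bound $\phi^\top C^{-1}\phi\le K$ is given. There are an absolute $c>0$ and a learner that, with probability at least $0.9$, makes $O(\Lambda(c\epsilon)+1)$ queries and achieves $l(\hat\beta)\le(1+\epsilon)\nu$. It reads $\mathrm{poly}(K/\epsilon)$ stream instances and runs in time $\mathrm{poly}(m,K/\epsilon)$.*

### 5.3 Discussion

- **No clipping.** The choice $\psi=\phi$ in (1) costs $\mathbb E(\|\phi\|^2/\epsilon-mQ_0)_+$. This tops the log up to leverage-score density, and is the regression analogue of the bias correction in [1].

- **Deterministic logging.** Suppose $mQ_0=0$ on a set $U$ and $\epsilon mQ_0\ge\|\phi\|^2$ elsewhere. If $\mu_j$ are the eigenvalues of $\mathbb E[\phi\phi^\top\mathbf 1_U]$, then
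$$\Lambda(\epsilon)=\frac1\epsilon\sum_j\big(\sqrt{\mu_j}-\sqrt\epsilon\big)_+^2. \tag{5}$$
Directions with $\mu_j\le\epsilon$ cost nothing, however many there are.

- **No log.** Taking $U=\mathcal X$ and $\Gamma=0$ recovers the known $\Theta(d/\epsilon)$ rate [6], without spectral sparsification. For $\Gamma\ne0$, (5) characterizes active ridge regression on each feature distribution.

- **Weighted least squares.** In Theorem 3, take $\epsilon=1/\ln d$ and $n=d^2$. For large $d$, Algorithm 1 makes $O(\log d)$ queries and finishes within this stream with high probability. Weighted least squares needs $\Omega(d/\log d)$ queries even to reach loss $1.01\nu$.

- **Classification.** If $\|\phi\|\le1$, the hinge loss is twice the error rate of the rule that predicts $+1$ with probability $(1+\beta^\top\phi)/2$. Theorem 5 thus determines the minimax excess 0-1 error of learning within this class of rules.

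## 6 Conclusion

For linear prediction, the value of an observational log is given by a convex program. The program selects the estimator and the query policy together, and its dual supplies the matching lower bound. Its solution also shows that least squares with scalar weights can be exponentially wasteful.

These results do not settle the 0-1 loss for arbitrary hypothesis classes. We also leave open whether one learner can be optimal for many noise models at once.

## Appendix A: Preliminaries

### A.1 Facts on the Convex Programs

The pairs $(\psi,\lambda)$ form a convex set on which $F$ is convex. Also, $F$ is linear in $\Sigma$, which ranges over a compact convex set. The minimax theorem therefore applies. The function $\max_\Sigma F$ is lower semicontinuous. Its sublevel sets are compact, because a positive member of $\mathcal S$ forces $\|\psi\|^2\le\text{const}\cdot\lambda$ on them. Hence there is a saddle point $(\psi^\star,\lambda^\star;\Sigma^\star)$.

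For every $s\in\mathcal S$ and every scalar- or vector-valued $t$ with $\|t(x)\|\le1$,

$$
\big\|\mathbb E[\sqrt s\,(\phi-\psi^\star)t^\top]\big\|_F^2+\mathbb E\big[s\|\psi^\star\|^2/\lambda^\star\big]\le V. \tag{6}
$$

To see this, take the kernel $\sqrt{s(x)s(x')}\langle t(x),t(x')\rangle$ and raise its diagonal to $s$. Raising the diagonal can only increase the first term of $F$.

For $s\ge0$ and a vector-valued function $w$, define

$$
J=\mathbb E[\sqrt s\,\phi w^\top],\qquad H_\lambda=I+\mathbb E[\lambda ww^\top],\qquad f_{s,w}(\lambda)=\operatorname{tr}(JH_\lambda^{-1}J^\top).
$$

**Lemma 7.** *Write $\Sigma^\star(x,x')=\sqrt{s(x)s(x')}\langle w(x),w(x')\rangle$, where $w(x)$ is a unit vector if $s(x)>0$ and is zero otherwise. Then $f_{s,w}(\lambda)\ge V$ for all $\lambda\in\mathcal L_q$, with equality at $\lambda^\star$.*

*Proof.* Points with $s=0$ do not affect $F(\cdot\,;\Sigma^\star)$. Substituting $\sqrt s\,\psi=\lambda a$ gives

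$$
F=\|J-\mathbb E[\lambda aw^\top]\|_F^2+\mathbb E[\lambda\|a\|^2].
$$

At $a=JH_\lambda^{-1}w$, the matrix inside the norm equals $JH_\lambda^{-1}$, so the gradient in $a$ vanishes. The minimum is therefore

$$
\operatorname{tr}(JH_\lambda^{-2}J^\top)+\operatorname{tr}\big(JH_\lambda^{-1}(H_\lambda-I)H_\lambda^{-1}J^\top\big)=f_{s,w}(\lambda).
$$

Both claims now follow from the saddle point property. ∎

**Lemma 8.** *For $\mathcal S_2$ and $n=\infty$, $V\le\eta$ implies $\Lambda(\eta)\le q$, and $\Lambda(\eta)\le q$ implies $V\le2\eta$.*

*Proof.* The constraint in (1) at level $\eta$ is equivalent to

$$
\|\mathbb E[\theta(\phi-\psi)]\|^2\le\eta\,\mathbb E\theta^2\quad\text{for all }\theta:\mathcal X\to\mathbb R. \tag{7}
$$

Suppose $V\le\eta$. The kernels $\theta\theta^\top$ give (7) for $\psi^\star$. Kernels supported on one diagonal entry give $\|\psi^\star\|^2\le\eta\lambda^\star$. Hence $\Lambda(\eta)\le\mathbb E[\lambda^\star-mQ_0]\le q$.

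Conversely, let $\psi$ solve (1) and set $\lambda=\max\{mQ_0,\|\psi\|^2/\eta\}$. The second term of $F$ is at most $\eta$. So is the first, by (7) applied to the rank-one components of $\Sigma$. ∎

### A.2 Facts on Sampling

**Lemma 9.** *Let $n$ be finite, $\lambda\in\mathcal L_q$, and $T\ge m+n$ a positive integer. Call $T$ slots ideal if they are independent and each holds a labeled example at $x$ with probability $P(x)\lambda(x)/(4T)$. A learner with budget $q$ can fill $T$ slots so that every nonnegative function of them has at most twice its ideal expectation.*

*Proof.* Mark each slot independently as "log" with probability $m/(4T)$, "stream" with probability $n/(4T)$, and empty otherwise. Give each marked slot the next example from its source, querying stream examples with probability $\rho(X)/n$. Discard unlabeled examples. With unlimited sources, these slots would be ideal.

By Markov's inequality, with probability at least $1/2$ the marks call for at most $m$ logged and $n$ stream examples. Redraw the marks until this holds. Conditioning on this event at most doubles nonnegative expectations. At most $n$ stream examples are used, so the expected number of queries is at most $\mathbb E\rho\le q$. ∎

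We always choose $T$ so that the required blocks have integer sizes.

### A.3 Lower Bound Techniques

Fix $s\in\mathcal S$, $\kappa>0$, and a function $w$ with $\|w\|^2\le\kappa$ that vanishes wherever $s$ does. Draw $\zeta\sim N(0,I)$ and set

$$
g(x)=\langle w(x),\zeta\rangle,\qquad c(x)=e^{(\|w(x)\|^2-\kappa)/2}\le1,\qquad t(x)=c(x)\sin g(x).
$$

Let $Y=\sqrt{s(X)}\,\sigma$, where $\sigma\in\{\pm1\}$ has conditional mean $t(X)$. We call this the *sine prior*. Every distribution in its support obeys $\mathcal S$.

**Lemma 10.** *Under the sine prior, every learner with budget $q$ satisfies*

$$
\mathbb E\|\hat b-b\|^2\ge e^{-\kappa}\min_{\lambda\in\mathcal L_q}f_{s,w}(\lambda).
$$

*Proof.* We may assume $\mathbb E\|\hat b\|^2<\infty$. Let $\lambda\in\mathcal L_q$ be the learner's label density, averaged over the prior. List the labeled examples $(x_i,\sigma_i)$ in the order revealed.

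The instances, logging decisions and internal randomness are independent of $\zeta$. Given these and the revealed labels, the density of $\zeta$ is proportional to $e^{-\|\zeta\|^2/2}\prod_i(1+\sigma_it(x_i))$. Its negative logarithmic gradient is

$$
U=\zeta-\sum_iw(x_i)\frac{\sigma_ic(x_i)\cos g(x_i)}{1+\sigma_it(x_i)}.
$$

The gradient of this density integrates to zero. Thus $U$ has posterior mean zero, and $\mathbb E[\hat bU^\top]=0$.

Given $\zeta$, the summands are martingale differences. The $i$th has conditional covariance

$$
\frac{c^2\cos^2g}{1-c^2\sin^2g}\,ww^\top\preceq ww^\top,
$$

evaluated at $x_i$. The expected number of summands is finite, so the sum converges in $L_2$ and has mean zero given $\zeta$. Consequently

$$
\mathbb E[UU^\top]\preceq H_\lambda,\qquad \mathbb E[(b-\hat b)U^\top]=\mathbb E[b\zeta^\top]=e^{-\kappa/2}J.
$$

The last equality uses $\mathbb E[\zeta\sin\langle w,\zeta\rangle]=e^{-\|w\|^2/2}w$. Expanding

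$$
\mathbb E\|b-\hat b-e^{-\kappa/2}JH_\lambda^{-1}U\|^2\ge0
$$

proves the lemma. ∎

We also need a prior under which $b$ itself is of the same order as the estimation error.

**Lemma 11.** *There is a sine prior under which $\tilde b:=e^{0.1}b=G_1+G_2$, where $G_1$ is a centered Gaussian vector and*

$$
\mathbb E\|G_1\|^2=V/5,\qquad \mathbb E\langle G_1,G_2\rangle=0,\qquad \mathbb E\|G_2\|^2\le0.0027V.
$$

*Every learner with budget $q$ estimates $\tilde b$ with mean squared error at least $V/6$.*

*Proof.* Take $s,w,J,H_\lambda$ from Lemma 7. Let $\kappa=1/5$ and $v=H_{\lambda^\star}^{-1/2}w$. Then $\|v\|\le1$ and $\mathbb E[\lambda^\star vv^\top]\preceq I$. Use the sine prior with $\sqrt\kappa\,v$ in place of $w$. For $\lambda\in\mathcal L_q$,

$$
f_{s,\sqrt\kappa v}(\lambda)=\kappa\operatorname{tr}\Big(J\big(H_{\lambda^\star}+\kappa(H_\lambda-I)\big)^{-1}J^\top\Big)
\ge\frac\kappa{1+\kappa}f_{s,w}\Big(\frac{\lambda^\star+\kappa\lambda}{1+\kappa}\Big)\ge\frac V6.
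$$

Lemma 10 now gives the last claim.

Set $G_1=\sqrt\kappa\,JH_{\lambda^\star}^{-1/2}\zeta$. This is the projection of $\tilde b$ onto linear functions of $\zeta$, so it is orthogonal to $G_2=\tilde b-G_1$. Lemma 7 gives $\mathbb E\|G_1\|^2=\kappa V$.

The Gaussian characteristic function gives $e^\kappa\,\mathbb E[t(x)t(x')]=\sinh(\kappa\langle v(x),v(x')\rangle)$. Expanding $\sinh$ and removing its linear term,

$$
\mathbb E\|G_2\|^2=\sum_{j=3,5,\dots}\frac{\kappa^j}{j!}\big\|\mathbb E[\sqrt s\,\phi\otimes v^{\otimes j}]\big\|^2.
$$

Let $\tau^2=\mathbb E[s\|\psi^\star\|^2/\lambda^\star]$ and split $\phi=(\phi-\psi^\star)+\psi^\star$. By (6), the first part contributes norm at most $\sqrt{V-\tau^2}$ to each tensor.

For scalar $h$ vanishing where $\lambda^\star$ does, Cauchy–Schwarz gives $\|\mathbb E[hv]\|^2\le\mathbb E[h^2/\lambda^\star]$. Apply this to each coordinate of $\sqrt s\,\psi^\star\otimes v^{\otimes(j-1)}$. It shows that the second part contributes norm at most $\tau$.

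Each squared norm is thus at most $2V$. Finally, $2(\sinh\kappa-\kappa)\le0.0027$. ∎

## Appendix B: A Technical Lemma for the Fixed-Point Step

**Lemma 12.** *Let $A$ be an affine space, $\beta^\circ\in A$, $\nu^\circ\ge0$ and $0<\gamma\le1/6$. Suppose each block of $T/k$ ideal slots, $k\ge2$, determines an affine map $\mathcal A_B:A\to A$ with linear part $G_B$. Suppose that for all fixed $\beta\in A$ and directions $u$ of $A$,*

$$
\mathbb E\|\mathcal A_B(\beta)-\beta^\circ\|^2\le k\gamma(\nu^\circ+\|\beta-\beta^\circ\|^2),\qquad
\mathbb E\|G_Bu\|^2\le k\gamma\|u\|^2. \tag{8}
$$

*Run steps (c)–(e) with these maps on the slots of Lemma 9, using $N=\lfloor1/(6\gamma)\rfloor$ blocks in the first half. The resulting space $A'$ satisfies*

$$
\mathbb E\operatorname{dist}(\beta^\circ,A')^2\le24\gamma\nu^\circ,\qquad
\mathbb E\dim A'\le48\gamma e^{-1/(6\gamma)}\dim A.
$$

*Proof.* First take ideal slots, so that the blocks are independent. The first $N$ blocks have $k\gamma=2N\gamma\le1/3$. The last has $k\gamma=2\gamma$.

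Start the iteration at $\beta^\circ$. By induction, its mean squared error stays at most $\nu^\circ/2$ through the first $N$ blocks. Thus $\xi=\mathcal A(\beta^\circ)-\beta^\circ$ satisfies $\mathbb E\|\xi\|^2\le3\gamma\nu^\circ$. Applying the second part of (8), block by block, to an orthonormal basis gives

$$
\mathbb E\|G\|_F^2\le2\gamma\,3^{-N}\dim A\le6\gamma e^{-1/(6\gamma)}\dim A.
$$

If $\sigma_i<1/2$, then $\|Gv_i\|>1/2$. Hence $\dim A'\le4\|G\|_F^2$. The equations defining $A'$ have the orthogonal normals $\sigma_iv_i$, so

$$
\operatorname{dist}(\beta^\circ,A')^2=\sum_{\sigma_i\ge1/2}\frac{\langle u_i,\xi\rangle^2}{\sigma_i^2}\le4\|\xi\|^2.
$$

Lemma 9 at most doubles both expectations. ∎

## Appendix C: Proofs for Section 4

**Proof of Theorem 1.** Use (2) with $(\psi^\star,\lambda^\star)$, and suppose $\mathbb E[Y^2\mid X]\le s(X)$. The examples are independent, so the total variance is at most $\mathbb E[s\|\psi^\star\|^2/\lambda^\star]$. The bias is $\mathbb E[Y(\psi^\star-\phi)]$. Applying (6) with $t=\mathbb E[Y\mid X]/\sqrt s$ gives the upper bound. The lower bound is Lemma 10 with $\kappa=1$ and the pair $(s,w)$ of Lemma 7. ∎

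**Proof of Theorem 2.** Write $L=\ln(1/\delta)$. Note that $V>0$, since $\phi\ne0$.

*Lower bound by $V$.* Rescale so that $V=1$, and use Lemma 11. Suppose an estimate is within $0.1$ of $\tilde b$ with probability at least $0.99$. Project both onto the unit ball. The two projections differ by at most $\sqrt{0.01+0.04}<0.224$ in $L_2$.

The distance from $\tilde b$ to the ball is at most $\|G_2\|+\|G_1\|^2/4$. This has $L_2$ norm at most $0.052+\sqrt3/20<0.139$. The projected estimate therefore has $L_2$ error below $0.363<\sqrt{1/6}$, a contradiction. So no learner guarantees squared error $0.01e^{-0.2}V$ for $b$.

*Lower bound by $W_\delta$.* Run the learner with $Y\equiv0$. Let $N_x$ be its label counts and $\lambda$ its label density. Choose $s,t$ attaining the maximum in $W_\delta$ for this $\lambda$. Under $D_\pm$, let $Y=\pm\sqrt{8s(X)}/t(X)$ with probability $t(X)^2/8$, and $Y=0$ otherwise. Both distributions obey $\mathcal S$, with $b_-=-b_+$ and $\|b_+\|^2\ge W_\delta/8$.

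On runs that see only zeros, both laws have density $\prod_x(1-t(x)^2/8)^{N_x}$ with respect to the run with $Y\equiv0$. By Jensen's inequality, this common part has mass at least

$$
\exp(-\mathbb E[\lambda t^2]/7)\ge\delta^{1/7}>2\delta.
$$

Every output is at distance at least $\|b_+\|$ from $b_+$ or from $b_-$. Under one of the two laws, the squared error is therefore at least $W_\delta/8$ with probability above $\delta$.

*Upper bound.* Choose $\lambda'$ at which the maximum in $W_\delta$ is at most $R^2:=V+W_\delta$. Use $\psi^\star$ and $\lambda=(\lambda^\star+\lambda')/2$. Cut ideal slots into $k=\lceil8\ln(2/\delta)\rceil\le10L$ blocks, with estimates $b_j=\hat E_{B_j}[y]$. By (6), their common mean $\bar b$ is within $\sqrt V$ of $b$, and $\mathbb E\|b_j-\bar b\|^2\le8kV$.

Fix a unit vector $u$ and a profile $s\in\mathcal S$ bounding $\mathbb E[Y^2\mid X]$. The support function of an intersection of two convex neighborhoods of zero is the infimal convolution of their support functions. Hence $\sqrt s\langle u,\phi\rangle=h_1+h_2$ with

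$$
\mathbb E|h_1|+\sqrt{L\,\mathbb E[h_2^2/\lambda']}\le R.
$$

By (6), $\mathbb E|\sqrt s\langle u,\phi-\psi^\star\rangle|\le\sqrt V$. So $\sqrt s\langle u,\psi^\star\rangle=h_2+h_3$ with $\mathbb E|h_3|\le2R$. Bound the contribution of $h_2$ to $\langle u,b_j\rangle$ by its variance, and that of $h_3$ by its absolute mean. This gives

$$
\mathbb E|\langle u,b_j-\bar b\rangle|\le\sqrt{4k\,\mathbb E[h_2^2/\lambda]}+2\,\mathbb E|h_3|\le13R.
$$

Let $r=80R$ and

$$
Z=\sup_{\|u\|=1}\frac1k\sum_j\min\{1,|\langle u,b_j-\bar b\rangle|/r\}.
$$

Symmetrization and contraction give $\mathbb EZ\le(13R+2\sqrt{8V})/r\le1/4$. By bounded differences, $Z<1/2$ except with probability $e^{-k/8}\le\delta/2$.

When $Z<1/2$, in every direction more than half of the $b_j$ are within $r$ of $\bar b$. Output any point with this property. Two such points are within $2r$ of each other, because their majorities intersect in each direction. The error is thus at most $161R$. Lemma 9 at most doubles the failure probability. ∎

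**Proof of (4).** The choice $\psi=\phi$ is strictly feasible in (1). Lagrange duality gives $M\succeq0$ such that the optimal $\psi(x)$ minimizes

$$
(\|\psi\|^2-\epsilon mQ_0(x))_++(\phi(x)-\psi)^\top M(\phi(x)-\psi).
$$

Its optimality condition is the first equation of (4), with $c(x)=1$ whenever $\|\psi(x)\|^2>\epsilon mQ_0(x)$. This gives the formula for $\rho$ at such points. At the other points,

$$
\|(M+I)^{-1}M\phi\|=\|(M+I)^{-1}(M+cI)\psi\|\le\|\psi\|,
$$

so both sides of the formula vanish. ∎

**Proof of Theorem 3.** Let $r=d-1$ and $p=\epsilon/400$. There are two groups.

- The *common* group has mass $1-p$. Here $Q_0=1$, $Y=0$, and $\phi$ is uniform on the $2r$ vectors $(1,\pm\sqrt r\,e_j)$.
- The *rare* group has mass $p$. Here $Q_0=0$, $Y=p^{-1/2}$, and $\phi=(p^{-1/2},z)$ with $z$ uniform on $\{\pm1\}^r$.

The second moment matrix is $\operatorname{diag}(2-p,I)$, so whitening only shrinks the first coordinate.

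For part 1, whiten and take $\psi=\phi$ on the common group. On the rare group, keep only the first coordinate. The constraint matrix in (1) is at most $pI$. The common group costs nothing, since $m\ge d/p$. The rare group has query density at most $1/p^2$, so it costs at most $1/p$.

For part 2, we use the original coordinates. Let $k\le cd\min\{\epsilon,1/\ln(2n)\}$ be the integer number of stream examples allowed. Condition on which stream examples are rare. For a $k$-sparse unit vector $\alpha$ indexed by them, put $y_j=\sum_i\alpha_iz_{ij}$.

Let $\chi(y)=\min\{|y|,4-|y|\}$. This function is 1-Lipschitz and is at least $|y|-y^2/4$. Since $\mathbb Ey_j^2=1$ and $\mathbb Ey_j^4\le3$, we have $\mathbb E\chi(y_j)\ge1/\sqrt3-1/4>0.32$. Symmetrization, contraction and $\|\alpha\|_1\le\sqrt k$ give

$$
\mathbb E\sup_\alpha\Big|\frac1r\sum_j\big(\chi(y_j)-\mathbb E\chi(y_j)\big)\Big|\le4\sqrt{\frac{2k\ln(2n)}r}.
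$$

For small $c$, Markov's inequality shows that with probability at least $0.99$,

$$
\sum_j\chi(y_j)\ge0.22\,r\quad\text{for all such }\alpha. \tag{9}
$$

Suppose (9) holds and a weighted least squares solution $\beta$ has loss at most $1.01\nu$. The optimum is $(1/(2-p),0)$ and $\nu\le1/2$. Hence $\beta_0\ge0.42$ and $\sum_{j\ge1}\beta_j^2\le0.005$. The set $E=\{j\ge1:\sqrt r|\beta_j|\ge\beta_0\}$ therefore has at most $0.03r$ elements.

Let $W_j^\pm$ be the total weight on the instance $(1,\pm\sqrt re_j)$, and put $u_j^\pm=W_j^\pm(\beta_0\pm\sqrt r\beta_j)$. Let $\alpha_i$ be the weight times the residual of rare example $i$. The normal equations are

$$
\sum_j(u_j^++u_j^-)=p^{-1/2}\sum_i\alpha_i,\qquad \sqrt r\,(u_j^+-u_j^-)=y_j.
$$

Suppose first that $\alpha=0$. Taking the inner product of these equations with $\beta$ shows that $\beta^\top\phi=0$ on every common instance with positive weight. There are at most $|E|$ such instances. For small $c$ we have $|E|+k<d$, which contradicts uniqueness.

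Otherwise, rescale the weights so that $\|\alpha\|=1$. For $j\notin E$ both $u_j^\pm$ are nonnegative, so $u_j^++u_j^-\ge|y_j|/\sqrt r$. For $j\in E$ at least one is nonnegative, so $u_j^++u_j^-\ge-|y_j|/\sqrt r$. Therefore

$$
\sqrt{kr/p}\ \ge\ \sum_{j\notin E}|y_j|-\sum_{j\in E}|y_j|\ \ge\ \sum_j\chi(y_j)-4|E|\ \ge\ 0.1\,r.
$$

Thus $k\ge pr/100$, which is impossible for small $c$. ∎

## Appendix D: Proofs and Examples for Section 5

**Proof of Theorem 4.** *Lower bound.* If $D$ obeys $\mathcal S_2$, then $\nu\le l(0)\le1$. A successful learner with budget $q$ therefore has $\mathbb E\|\hat\beta-b\|^2\le\epsilon$ on this model. Theorem 1 gives $V\le e\epsilon\le3\epsilon$, and Lemma 8 gives $\Lambda(3\epsilon)\le q$.

*Upper bound.* Condition on the rounds before $j$, and set $\Pi_0=I$. Let $\beta^\circ=\operatorname{proj}_{A_j}b$, $\nu_j=l(\beta^\circ)$ and $d_j=\dim A_j$.

In every round, $\|\psi_j\|^2\le\eta_j\lambda_j$, and (7) holds at level $\eta_j$ with $\Pi_j\phi$ in place of $\phi$. For a block of $T/k$ ideal slots, it follows that

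$$
\mathbb E\big\|\hat E_B[r]-\mathbb E[r\,\Pi_j\phi]\big\|^2\le(1+4k)\eta_j\,\mathbb Er^2\le5k\eta_j\,\mathbb Er^2. \tag{10}
$$

For $\beta\in A_j$ and $r=y-\beta^\top\phi$, we have

$$
\mathcal A_B(\beta)-\beta^\circ=\Pi_j\big(\hat E_B[r]-\mathbb E[r\,\Pi_j\phi]\big),\qquad
\mathbb Er^2\le l(\beta)=\nu_j+\|\beta-\beta^\circ\|^2.
$$

Similarly, $-G_Bu$ is the projected estimation error for $r=u^\top\phi$, and in that case $\mathbb Er^2\le\|u\|^2$. So (8) holds with $\gamma=5\eta_j$. Lemma 12 gives, conditionally,

$$
\mathbb E\nu_{j+1}\le(1+120\eta_j)\nu_j,\qquad
\mathbb Ed_{j+1}\le240\eta_je^{-1/(30\eta_j)}d_j\le d_j/4.
$$

The algorithm thus stops almost surely. Since $\nu_j$ is nondecreasing, monotone convergence gives

$$
\mathbb E\,l(\hat\beta)\le e^{240\eta_0}\nu=e^{0.6\epsilon}\nu\le(1+\epsilon)\nu.
$$

Round 0 costs at most $\Lambda(\eta_0)$ queries in expectation. Round $j\ge1$ costs at most $\mathbb E\|\Pi_j\phi\|^2/\eta_j\le d_j/\eta_j$. The later rounds together cost at most

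$$
\frac{\mathbb Ed_1}{\eta_0}\sum_{j\ge1}2^j4^{1-j}\le960\,d\,e^{-40/(3\epsilon)}\le de^{-6/\epsilon}.\qquad∎
$$

**Proof of Theorem 5.** *Upper bound.* Run projected stochastic subgradient descent from $0$ over $T$ ideal slots, with step size $1/(2T\sqrt V)$. On a nonempty slot, use

$$
g_t=4T\,\ell'(\beta_t^\top\phi(X_t),Y_t)\,\psi^\star(X_t)/\lambda^\star(X_t),
$$

and on an empty slot use $g_t=0$.

Write $\mathbb E[\|\psi^\star\|^2/\lambda^\star]=(1-a^2)V$ with $a\in[0,1]$. Then $\mathbb E\|g_t\|^2\le4T(1-a^2)V$. By (6), the conditional mean of $g_t$ is within $a\sqrt V$ of a subgradient of $l$ at $\beta_t$. The ball has diameter 2. The regret bound for projected gradient descent therefore bounds the expected excess loss of the averaged iterate by

$$
\sqrt V+(1-a^2)\sqrt V+2a\sqrt V\le3\sqrt V.
$$

Lemma 9 at most doubles this.

*Lower bound.* Use Lemma 11 with $s\equiv1$. For the absolute loss, multiply the signs by $\max_x\|\phi(x)\|$ to obtain the labels. In both cases $l(\beta)=\text{const}-\langle b,\beta\rangle$ on the unit ball, where $b=\mathbb E[\sigma\phi]$. The Bayes excess loss is therefore at least

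$$
\mathbb E\|b\|-\mathbb E\big\|\mathbb E[b\mid\text{data}]\big\|.
$$

A centered Gaussian vector satisfies $\mathbb E\|G_1\|\ge\sqrt{(2/\pi)\mathbb E\|G_1\|^2}$. Hence $\mathbb E\|\tilde b\|\ge0.304\sqrt V$. Since the posterior mean is an estimator, Lemma 11 gives

$$
\mathbb E\big\|\mathbb E[\tilde b\mid\text{data}]\big\|^2\le\big(\tfrac15+0.0027-\tfrac16\big)V\le0.19^2V.
$$

The Bayes excess loss is at least $e^{-0.1}(0.304-0.19)\sqrt V>\sqrt V/10$. ∎

**Proof of Theorem 6.** Let $\eta=2c\epsilon$ for a small absolute $c$, and note that $K\ge d$.

*Whitening.* In exactly whitened coordinates, the empirical second moment matrix of $N$ instances has mean squared Frobenius error at most $K^2/N$. Whiten empirically using $O(K^2/\eta)$ instances. With probability $0.99$, the new coordinates satisfy $\|C-I\|\le\sqrt\eta$ and $\|\phi\|^2\le2K$.

Let $\Lambda'$ be the value of (1) at level $\eta$ in these coordinates. The change of coordinates has squared norm at most 2, so $\Lambda'\le\Lambda(\eta/2)\le2d/\eta$.

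*Solving the program.* Define

$$
\Phi(\psi,M)=\mathbb E(\|\psi\|^2/\eta-mQ_0)_++\big\langle M,\ \mathbb E[(\phi-\psi)(\phi-\psi)^\top]-\eta I\big\rangle.
$$

For $M\succeq0$, a minimizer $\psi_M$ is computed separately at each $x$ by a $d$-dimensional convex problem. We may take $\|\psi_M\|\le\|\phi\|$, since $\phi(x)$ is at least as good as any longer vector. Weak duality gives $\Phi(\psi_M,M)\le\Lambda'$.

Run $N$ steps of projected online gradient ascent on $\{M\succeq0:\|M\|_F\le R\}$, where $R=3d/\eta^2$. At step $t$, use the gradient $(\phi-\psi_{M_t})(\phi-\psi_{M_t})^\top-\eta I$ at a fresh instance. Its Frobenius norm is at most $9K$. Let $\xi_t$ be its deviation from its conditional mean. Uniformly in $M$,

$$
\sum_t\big(\Phi(\psi_{M_t},M)-\Phi(\psi_{M_t},M_t)\big)\le O(RK\sqrt N)+R\Big\|\sum_t\xi_t\Big\|_F+\Big|\sum_t\langle\xi_t,M_t\rangle\Big|.
$$

Both martingale terms have expectation $O(RK\sqrt N)$. Take $N$ to be a large multiple of $R^2K^2$, and let $\psi$ be the average of the $\psi_{M_t}$. By convexity and Markov's inequality, with probability $0.99$ we have $\Phi(\psi,M)\le\Lambda'+1$ for all feasible $M$.

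Taking $M=0$ bounds the expected query cost by $\Lambda'+1$. Taking $M=Ruu^\top$ for unit $u$ gives $\mathbb E[(\phi-\psi)(\phi-\psi)^\top]\preceq2\eta I$.

*Regression.* Set $\lambda=\max\{mQ_0,\|\psi\|^2/\eta\}$. This density can be realized with $\lceil2K/\eta\rceil$ stream instances. Use the maps $\mathcal A_B(\beta)=\beta+\hat E_B[r]$, where $r=y-\beta^\top\phi$. If $\beta^\star$ is the optimum, then

$$
\mathcal A_B(\beta)-\beta^\star=\big(\hat E_B[r]-\mathbb E[r\phi]\big)+(I-C)(\beta-\beta^\star).
$$

As in (10), the first term has mean square at most $(2+4k)\eta\,\mathbb Er^2$. Also $\mathbb Er^2\le\nu+2\|\beta-\beta^\star\|^2$. The same calculation with $r=-u^\top\phi$ controls the linear part. So (8) holds with $\gamma=21\eta$.

Apply Lemma 12 once. For small $c$ and $\epsilon\le1/\ln(ed)$, we get $\mathbb E\dim A'\le0.01$, so $A'$ is a point with probability $0.99$. Its excess loss is at most $2\operatorname{dist}(\beta^\star,A')^2$, which is at most $\epsilon\nu$ with probability $0.99$. With probability $0.99$, at most $100(\Lambda'+1)$ queries are made. A union bound completes the proof. ∎

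**Proof of (5).** Outside $U$, the choice $\psi=\phi$ costs nothing and adds nothing to the constraint. View $\phi\mathbf 1_U$ and $\psi\mathbf 1_U$ as operators from $\mathbb R^d$ to $L_2(P)$. The constraint says that they differ by at most $\sqrt\epsilon$ in operator norm. The objective is $1/\epsilon$ times the squared Frobenius norm of the second.

By Weyl's inequality, the $j$th singular value of $\psi\mathbf 1_U$ is at least $(\sqrt{\mu_j}-\sqrt\epsilon)_+$. Soft-thresholding the singular values of $\phi\mathbf 1_U$ attains all these bounds. ∎

**Example 13.** Let $P$ be uniform on $\{1,\dots,d\}$ with $d\ge2$. Take $\phi(x)=\sqrt d\,e_x$, $\Gamma=0$, $Q_0\equiv1$ and $m=\lceil400d/\epsilon\rceil$. Then $\Lambda(\epsilon/400)=0$.

Give the $d$ instances independent Gaussian values as noiseless labels. Since $\nu=0$, the learner must recover every value exactly. It must therefore query every instance absent from the log. Hence

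$$
q^\star(\epsilon)\ge d(1-1/d)^m\ge de^{-O(1/\epsilon)}.
$$
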